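# THE BAYES FRONTIER BETWEEN CUMULATIVE REGRET AND SELECTION ERROR IN LINEAR RANKING AND SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how much cumulative regret (CR) an algorithm must incur to select the best design efficiently. We consider finitely many designs with normal outputs, known variances, and means that are linear in an unknown parameter. No two feature vectors are parallel and no three are collinear. All criteria are averaged over a positive continuous prior density with a mild tail condition, and the known budget $n$ tends to infinity.

The answer is a dichotomy that does not depend on the prior. If every pair of designs that can tie for best is compared most accurately by sampling only that pair, then CR of order $\log^2 n$ suffices for an asymptotically optimal probability of false selection and expected opportunity cost. Otherwise, every algorithm with CR $o(\sqrt n)$ misses both optima by an explicit factor, and the trade-off takes place on the scale $\sqrt n$. We prove that the frontier on this scale converges, give a variational formula for its limit, and analyze both of its ends. Coming within $\eta$ of the optimal normalized error costs $(K+o(1))\sqrt{n\log(1/\eta)}$, as $n\to\infty$ and then $\eta\to0$, with an explicit constant $K$. At the other end, the order of the cost is determined by the dimension of a face of the design polytope.

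## 1 INTRODUCTION

Complex systems such as staffing plans, inventory policies and production settings are usually compared by experiment. Ranking and selection (R&S) divides a limited budget of replications among finitely many designs and then recommends one. The recommendation is judged by the probability of false selection (PFS) or the expected opportunity cost (EOC). When replications are run on the real system, each one spent on an inferior design is also a loss. The total of these losses is the cumulative regret (CR).

Optimal computing budget allocation (OCBA) derives allocations that make PFS and EOC small (Chen et al. 2000; Glynn and Juneja 2004; Gao et al. 2017). Li and Gao (2021, 2023) brought CR into this framework. They proposed variants of sequential OCBA aimed at logarithmic CR, and argued that low CR and accurate selection generally exclude each other. At a fixed problem instance, this conflict is well documented (Bubeck et al. 2011; Degenne et al. 2019; Zhong et al. 2023; Qin and Russo 2024). The fixed-instance benchmark for selection has drawbacks, however. Convergence to the OCBA allocation need not make PFS decay exponentially (Wu and Zhou 2018; Li and Wan 2026), and in general no algorithm attains the optimal static exponent at every instance (Goldberger 2026).

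Averaging over a prior gives a benchmark that can be attained. For designs with unrelated means, Lai (1987) found the least Bayes CR, which has order $\log^2 n$. Komiyama et al. (2021) showed that the least Bayes EOC for Bernoulli outputs has order $1/n$, and Kato (2025) studied exact constants. Each of these works treats one side of the trade-off.

We study both sides together when the means follow a linear metamodel, as in regression-based OCBA (Brantley et al. 2013). In such models, a poor design can be the best source of information about two good ones. This is known to matter for identification (Soare et al. 2014) and for instance-wise regret (Lattimore and Szepesvári 2017). We show that it decides whether the Bayes criteria conflict at all, and we compute the price when they do. Under the assumptions of Section 2.1, the contributions are as follows.

- We give a necessary and sufficient condition, checked by linear programming, for CR $o(\sqrt n)$ to be compatible with asymptotically optimal PFS and EOC. When it fails, raising CR from $O(\log^2 n)$ to any level $o(\sqrt n)$ brings no first-order improvement in selection.
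- We identify the limiting frontier on the scale $\sqrt n$ and construct algorithms that approach it.
- We find the exact asymptotic price of nearly efficient selection, and the order of the price of a small improvement over the best low-regret algorithms.

Several tools are borrowed. We use Elfving's (1952) theorem, successive elimination (Even-Dar et al. 2006), and screening down to two designs as in Komiyama et al. (2021). The Brownian description of the posterior mean goes back to Chernoff (1961). Local limits of adaptive experiments appear in Adusumilli (2021) and Hirano and Porter (2023). Our stopping boundary is related to stochastic curtailment (Lan et al. 1982).

Section 2 states the problem and Section 3 presents the results. Section 4 works out examples and Section 5 concludes. All proofs are in the appendix.

## 2 PROBLEM STATEMENT

### 2.1 Optimality Conditions

There are $k\ge2$ designs. Design $i$ has a known feature vector $x_i\in\mathbb R^d$. Given $\beta\in\mathbb R^d$, its replications are $N(\theta_i,\lambda_i^2)$ with $\theta_i=x_i^\top\beta$ and known $\lambda_i>0$, and all replications are independent. We use the following notation.

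| Symbol | Meaning |
|---|---|
| $n$ | total budget |
| $b$, $\bar b$ | best design and selected design |
| $\Delta_i$ | gap $\theta_b-\theta_i$ |
| $N_i$ | number of replications given to design $i$ |
| $\alpha$ | allocation in $\mathbb R_+^k$, with total mass $\lvert\alpha\rvert=\sum_l\alpha_l$ |
| $M(\alpha)$ | information matrix $\sum_l\alpha_lx_lx_l^\top/\lambda_l^2$ |

Two assumptions hold throughout.

**Assumption 1** The vectors $x_i$ span $\mathbb R^d$. No two are linearly dependent, and no three lie on a line.

**Assumption 2** The parameter $\beta$ has a continuous prior density with $0<f(\beta)\le C(1+\|\beta\|)^{-d-2}$.

Every nondegenerate normal prior qualifies. The model of Li and Gao (2021) is the case in which the $x_i$ are the standard basis vectors.

For a pair $e=\{i,j\}$, let $c_e=x_i-x_j$ and $\Pi_e=\{\xi:c_e^\top\xi=0\}$. Put $g_l(\xi)=(x_i-x_l)^\top\xi$ for $\xi\in\Pi_e$, so that $g_i=g_j=0$. The set on which exactly $i$ and $j$ tie for best is
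$$T_e=\{\xi\in\Pi_e:\ g_l(\xi)>0\text{ for all }l\notin e\}.$$
We call $e$ an *edge* if $T_e\neq\emptyset$. These pairs are the edges of the design polytope $\mathrm{conv}\{x_1,\dots,x_k\}$. The prior induces the finite measure $\nu_e(d\xi)=f(\xi)\,d\xi/\|c_e\|$ on $T_e$, where $d\xi$ is Lebesgue measure on $\Pi_e$.

The information about $\theta_i-\theta_j$ in an allocation $\alpha$, and the corresponding least squares variance, are
$$I_e(\alpha)=\inf\{h^\top M(\alpha)h:\ c_e^\top h=1\},\qquad v_e(\alpha)=1/I_e(\alpha).$$
For a set of designs $A\supseteq e$, define
$$\rho_e(A)=\min\Big\{\sum_{l\in A}\lambda_l|a_l|:\sum_{l\in A}a_lx_l=c_e\Big\}=\max\{c_e^\top h:\ |x_l^\top h|\le\lambda_l,\ l\in A\}.\tag{1}$$
The second equality is linear programming duality. Elfving's theorem states that $\rho_e(A)^2$ is the minimum of $v_e(\alpha)$ over allocations of mass one supported on $A$.

Two choices of $A$ matter. Sampling only the pair gives $\rho_e^\circ=\rho_e(e)=\lambda_i+\lambda_j$. This is attained by the two-design OCBA condition $\alpha_i/\lambda_i=\alpha_j/\lambda_j$. Sampling all designs gives $\rho_e^*=\rho_e(\{1,\dots,k\})\le\rho_e^\circ$. We write $\mathcal O_e$ for the set of allocations of mass one with $v_e(\alpha)=(\rho_e^*)^2$.

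### 2.2 Algorithm Description

An algorithm chooses each replication from the past data and finally selects a design. It may be randomized and may depend on $n$ and $f$. Our algorithms share a screening step. Let $\mathrm{rad}(t)=\max_i\lambda_i\sqrt{8\log n/t}$ and $t_0=\lceil n^{3/4}\rceil$.

**Screening**

- In round $t$, take one replication of each surviving design. Discard those whose sample mean is more than $2\,\mathrm{rad}(t)$ below the largest.
- If exactly two designs survive round $t_0$, return this pair.
- Otherwise continue until the budget is spent, and select the leader of the last complete round.

**Pair algorithm**

- Run the screening. If it returns $\{i,j\}$, divide the remaining budget between $i$ and $j$ in the ratio $\lambda_i:\lambda_j$. Keep both counts within one of their proportional shares, and use only these new replications.
- If the two sample means ever differ by more than the sum of the radii at their current counts, select the larger and give it the rest of the budget.
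- Otherwise select the larger sample mean at the end.

### 2.3 Performance Criteria

With expectations taken over both the prior and the outputs,
$$\mathrm{PFS}_n=\mathbb P(\bar b\ne b),\qquad \mathrm{EOC}_n=\mathbb E[\Delta_{\bar b}],\qquad \mathrm{CR}_n=\mathbb E\Big[\sum_i\Delta_iN_i\Big].$$
We treat PFS ($r=0$) and EOC ($r=1$) together through the normalized quantities
$$S_n=n^{(1+r)/2}\,\mathbb E\big[\Delta_{\bar b}^{\,r}\mathbf 1\{\bar b\ne b\}\big],\qquad R_n=\mathrm{CR}_n/\sqrt n .$$
The frontier at budget $n$ is $F_n(s)=\inf\{R_n:S_n\le s\}$, where the infimum is over all algorithms.

## 3 MAIN RESULTS

Fix $r\in\{0,1\}$. Sums over $e$ run over the edges.

**Definition 1** With $\kappa_0=\sqrt{2/\pi}$ and $\kappa_1=1/2$, let
$$C^*=\kappa_r\sum_e\nu_e(T_e)(\rho_e^*)^{1+r},\qquad C^\circ=\kappa_r\sum_e\nu_e(T_e)(\rho_e^\circ)^{1+r}.$$
The designs are *compatible* if $\rho_e^*=\rho_e^\circ$ for every edge, or equivalently if $C^*=C^\circ$.

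Compatibility depends on neither $f$ nor $r$.

**Theorem 1** The following statements hold.

(a) The infimum of $S_n$ over all algorithms converges to $C^*$.

(b) Every sequence of algorithms with $\mathrm{CR}_n=o(\sqrt n)$ has $\liminf S_n\ge C^\circ$.

(c) The Pair algorithm has $\mathrm{CR}_n=O(\log^2n)$, and $S_n\to C^\circ$ for both values of $r$.

(d) If the designs are not compatible, every sequence of algorithms with $S_n\to C^*$ has $\mathrm{CR}_n/\sqrt n\to\infty$.

The scale $\sqrt n$ has a simple origin. Selection errors come mainly from instances within $n^{-1/2}$ of a tie, and these have prior probability of order $n^{-1/2}$. To beat $C^\circ$, an algorithm must spend a fixed fraction of its budget on clearly inferior designs in such instances. The next definition describes the decision that it faces there.

**Definition 2** (Local problem) Fix a pair $e$, a number $\varepsilon\in(0,1/8)$, a weight $\mu>0$, and $g\in\mathbb R_+^k$ vanishing on $e$. Write $v_\varepsilon(\alpha)=v_e(\alpha+\varepsilon\mathbf 1/k)$. Let $m(v)=z+B(v)$ for $v\ge0$, where $B$ is a standard Brownian motion. Let $\mathbb P_z$ be its law and put $\mathbb Q=\int\mathbb P_z\,dz$.

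A *rule* starts from $\alpha=0$ and has a fixed finite number of stages. In each stage it adds a nonnegative vector to $\alpha$, chosen measurably from $(m(v):v\ge v_\varepsilon(\alpha))$, subject to $|\alpha|\le1$. It then guesses that $z$ has the sign of $m(v_\varepsilon(\alpha))$. Its cost is
$$\mathbb Q\big[g^\top\alpha+\mu|z|^r\mathbf 1\{\text{the guess is wrong}\}\big].$$
Let $\Psi_{e,\varepsilon}(g,\mu)$ be the infimum of this cost over all rules, and put
$$\Lambda_\varepsilon(\mu)=\sum_e\int_{T_e}\Psi_{e,\varepsilon}(g(\xi),\mu)\,\nu_e(d\xi).$$

Here $z$ stands for $\sqrt n(\theta_i-\theta_j)$, and $m(v)$ is its estimate when the variance has been reduced to $v$.

**Theorem 2** For every $\mu>0$, the limit $\Lambda(\mu)=\lim_{\varepsilon\downarrow0}\Lambda_\varepsilon(\mu)$ exists, and the infimum of $R_n+\mu S_n$ over all algorithms converges to it. For every $s>C^*$,
$$\lim_{n\to\infty}F_n(s)=F(s):=\sup_{\mu>0}\{\Lambda(\mu)-\mu s\}.$$
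On $(C^*,\infty)$, the function $F$ is finite, convex and nonincreasing. It is positive exactly when $s<C^\circ$.

The value $\Lambda(\mu)$ is approached by the following algorithm. Its inputs are $\varepsilon$ and, for each pair, a finite list of rules. Put $n'=(1-4\varepsilon)n$.

**Frontier algorithm**

- Run the screening. Continue only if it returns a pair $e=\{i,j\}$.
- *Gate.* Take $\lceil\varepsilon n\rceil$ new replications of each of $i$ and $j$. If their means differ by more than $\varepsilon^{-3/4}/\sqrt{n'}$, select the larger and skip the next two steps.
- *Pilot.* Take $\varepsilon n'/k$ new replications of every design. Project the resulting least squares estimate of $\beta$ onto $\Pi_e$, and choose the listed rule whose cost is smallest at that point.
- Run this rule, giving design $l$ a further $\alpha_ln'$ replications. The rule observes $\sqrt{n'}$ times the least squares estimate of $\theta_i-\theta_j$ from the pilot and later data. Select according to its guess.
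- Give any remaining budget to design $i$.

Appendix A.3 constructs the lists, which do not depend on $f$, and deals with rounding. At each fixed $\beta$ with a unique best design, this algorithm has regret $O(\log n)$, because the screening almost always leaves one survivor. The price $\sqrt n$ is therefore invisible in the instance-wise order of the regret.

We next evaluate the frontier near its ends. For $\xi\in T_e$ and $y\ge0$, let
$$G_e(\xi,y)=\min\big\{g(\xi)^\top\alpha:\ 0\le\alpha\le\alpha^*\text{ for some }\alpha^*\in\mathcal O_e,\ \ v_e(\alpha)\le(\rho_e^*)^2+y\big\},\tag{2}$$
and define
$$K=2\sqrt2\,\sum_e\int_{T_e}\int_0^\infty G_e(\xi,u^2)\,du\,\nu_e(d\xi).$$

**Theorem 3** If the designs are not compatible, then $0<K<\infty$, and for both PFS and EOC,
$$F(C^*+\eta)\sim K\sqrt{\log(1/\eta)}\qquad\text{as }\eta\downarrow0 .$$

The convex program (2) acts as the optimality condition for nearly efficient selection. Its first constraint keeps an optimal allocation within reach, in case the two designs turn out to be almost tied. Its second constraint makes it unlikely that completing that allocation would change the decision.

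Call a set $A\supseteq e$ *helpful* for the edge $e$ if $\rho_e(A)<\rho_e^\circ$. Let $q$ be the smallest dimension of a face of the design polytope, possibly the polytope itself, whose designs form a helpful set for some edge. By Assumption 1, $q\ge2$.

**Theorem 4** If the designs are not compatible, then as $\eta\downarrow0$,
$$F(C^\circ-\eta)\asymp\begin{cases}\eta^2,&q=2,\\ \eta^{3/2}/\sqrt{\log(1/\eta)},&q=3,\\ \eta^{3/2},&q\ge4.\end{cases}$$

Here $\asymp$ means that the ratio is bounded above and below by positive constants. When $q$ is small, the first gains come from instances in which the helpful designs are themselves nearly best. When $q\ge4$, such instances are too rare to change the order.

## 4 EXAMPLES

The following calculations are exact and involve no simulation.

**Compatible designs.** If the $x_i$ are linearly independent, the representation of $c_e$ in (1) is unique, so the designs are compatible. This includes the classical R&S model.

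A two-level full factorial with a main-effects model and common variance $\lambda^2$ is also compatible. Its features are $\{1\}\times\{-1,1\}^{d-1}$. For an edge, $c_e$ has a coordinate equal to $\pm2$, which forces $\rho_e^*\ge2\lambda$.

**Quadratic regression.** Take $x=(1,t,t^2)$ at $t=-1,-\frac13,\frac13,1$, with unit variances. The two middle designs form an edge, and $x_3-x_2=(x_4-x_1)/3$. Hence $\rho_e^*\le2/3<2=\rho_e^\circ$. Four designs already produce the conflict.

**A periodic factor.** Take $x=(1,\cos t,\sin t)$ at $k$ equally spaced angles, where $k\ge6$ and $k\equiv2\pmod 4$. Use unit variances and a standard normal prior. By symmetry it suffices to consider the edge at angles $\pm\pi/k$, for which $c_e=(0,0,2\sin(\pi/k))$.

The third coordinate shows that $\rho_e^*=2\sin(\pi/k)$. The only optimal allocation puts half of its mass at each of the angles $\pm\pi/2$. Therefore
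$$C^\circ/C^*=\sin(\pi/k)^{-(1+r)},$$
which is unbounded in $k$.

On $T_e=\{(\xi_1,\xi_2,0):\xi_2>0\}$, the two designs at $\pm\pi/2$ both have gap $\xi_2\cos(\pi/k)$. It follows that
$$G_e(\xi,y)=\xi_2\cos(\pi/k)\,\frac{(\rho_e^*)^2}{(\rho_e^*)^2+y},\qquad K=\frac{k\cos(\pi/k)}{\sqrt2},\qquad q=2.$$
With six designs, every algorithm with CR $o(\sqrt n)$ has asymptotically at least twice the optimal PFS and four times the optimal EOC. Nearly closing either gap costs about $3.67\sqrt{n\log(1/\eta)}$.

## 5 CONCLUSIONS

For linear R&S under a smooth prior, one geometric condition decides whether CR conflicts with PFS and EOC. When it holds, $O(\log^2n)$ regret suffices for efficient selection. When it fails, there is a nontrivial frontier on the scale $\sqrt n$, which we have characterized and evaluated at both ends.

The interior of the frontier is given by a control problem and not in closed form, and Theorem 4 determines only an order. The results assume known variances, a known budget and a fixed design set, and they take $n\to\infty$ before $\eta\to0$. Removing these restrictions is left for future work.

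## A PROOFS

### A.1 Preliminaries

The letter $C$ denotes a constant that may change from line to line. By Assumption 2, $\mathbb E\|\beta\|<\infty$, and any one or two linearly independent linear functionals of $\beta$ have a bounded joint density. Also $\int\max_lg_l\,d\nu_e<\infty$.

The function $I_e$ is concave, nondecreasing and positively homogeneous, and hence superadditive. It is upper semicontinuous as an infimum of linear functions. It is lower semicontinuous because $\alpha'\ge(1-\eta)\alpha$ for all $\alpha'$ near $\alpha$. Thus it is continuous on $\mathbb R^k_+$.

When $e$ is fixed, we drop it from the notation. We write $v^*=(\rho^*)^2$, $v^\circ=(\rho^\circ)^2$ and $\omega(a)=\kappa_ra^{(1+r)/2}$.

Under $\mathbb Q$, each $m(v)$ is distributed as Lebesgue measure. As the level $v$ decreases, $m$ moves as a Brownian motion and ends at $m(0)=z$. This follows by substituting $z+B(v)$ for $z$. Martingales and stopping levels below refer to decreasing $v$.

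Given $m(v)=m$, the expected loss of guessing its sign is $D(m,v)=\mathbb E[|X|^r\mathbf 1\{X<0\}]$, where $X\sim N(|m|,v)$. Let $\varphi_v$ be the $N(0,v)$ density. Put $\chi(t)=(2\pi t)^{-1/2}$ if $r=0$ and $\chi(t)=1/2$ if $r=1$. For $0\le a\le v$, define
$$H_a(m,v)=\int_0^a\chi(t)\varphi_{v-t}(m)\,dt.\qquad\text{Then}\quad D(m,v)=H_v(m,v).\tag{3}$$
For $r=1$, both sides of the identity vanish at $v=0$ and have $v$-derivative $\varphi_v(m)/2$. For $r=0$, the substitution $t=v\cos^2\vartheta$ turns it into Craig's formula
$$\Phi(-|m|/\sqrt v)=\frac1\pi\int_0^{\pi/2}e^{-m^2/(2v\sin^2\vartheta)}\,d\vartheta .$$

Gaussian convolution shows that $H_a(m(v),v)$ is a martingale for $v\ge a$. Hence $D(m(v),v)$ is a supermartingale, and
$$\mathbb Q[H_a(m(\sigma),\sigma)]=\omega(a)\quad\text{for every bounded stopping level }\sigma\ge a.\tag{4}$$

A rule with final allocation $\alpha$ and final level $v_f=v_\varepsilon(\alpha)$ has cost $\mathbb Q[g^\top\alpha+\mu D(m(v_f),v_f)]$. By homogeneity, $v_f\ge v^*/(1+\varepsilon)$. Therefore
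$$\Psi_{e,\varepsilon}(g,\mu)\ge\mu\,\omega\big(v^*/(1+\varepsilon)\big).\tag{5}$$

We also use the following standard consequence of normal conjugacy.

**Lemma 1** Suppose that $\beta\sim N(\beta_0,(nM(\varepsilon\mathbf 1/k))^{-1})$ and $z=\sqrt n\,c_e^\top\beta$. After adaptively chosen sample sizes $n\alpha$, the posterior of $z$ is normal with variance $v_\varepsilon(\alpha)$. If the next batch raises $\alpha$ to $\alpha'$, then given the past, the posterior mean has a centered normal increment with variance $v_\varepsilon(\alpha)-v_\varepsilon(\alpha')$.

### A.2 The Screening and the Pair Algorithm

Consider the streams of replications used by the screening and by the second part of the Pair algorithm. Let $\mathcal G$ be the event that, in every stream and for every $t\le n$, the mean of the first $t$ replications is within $\mathrm{rad}(t)$ of its expectation. For every $\beta$, the complement has probability at most $4kn^{-3}$. It therefore contributes $o(1)$ to $\mathrm{CR}_n$ and to $S_n$.

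On $\mathcal G$, the best design is never discarded, and every survivor of round $t$ has gap at most $4\,\mathrm{rad}(t)$. A design with gap $\Delta>0$ thus causes regret at most
$$C\Delta+\min\{n\Delta,\ C\log n/\Delta\}$$
in the screening. The same bound holds in the second part of the Pair algorithm. Each $\theta_i-\theta_j$ has a bounded density and a finite mean, so the prior expectation of this bound is $O(\log^2n)$.

Let $\tau=4\,\mathrm{rad}(t_0)$ and $\tau'=2\,\mathrm{rad}(\lfloor n/k\rfloor)$. Suppose that $\mathcal G$ holds and the screening itself makes a false selection. Then the selected design has gap at most $\tau'$, and a third design has gap at most $\tau$. No three features are collinear, so this has prior probability $O(\tau\tau')$. Its contribution to $S_n$ is $O(\tau\log n)=o(1)$.

If the screening returns $e=\{i,j\}$ on $\mathcal G$, then $b\in e$ and $|\theta_i-\theta_j|\le\tau$. To integrate over such $\beta$, write
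$$\beta=\xi+\frac{z\,c_e}{\|c_e\|^2\sqrt n},\qquad \xi\in\Pi_e,\qquad d\beta=\frac{d\xi\,dz}{\|c_e\|\sqrt n}.\tag{6}$$
For almost every $\xi\in\Pi_e\setminus T_e$, some design outside $e$ is strictly better than both $i$ and $j$. For such $\xi$ and fixed $z$, we have $b\notin e$ when $n$ is large. Moreover,
$$(1+\|\beta\|)f(\beta)\le C(1+\|\xi\|)^{-d-1},\tag{7}$$
and the right side is integrable over $\Pi_e$.

On $\mathcal G$, early stopping in the Pair algorithm is always correct. An error therefore requires the full planned sample to give the wrong sign. This has probability $\Phi(-|z|/((1+o(1))\rho_e^\circ))$. Since $\int|z|^r\Phi(-|z|/\rho)\,dz=\kappa_r\rho^{1+r}$, dominated convergence gives
$$\mathrm{CR}_n=O(\log^2n),\qquad\limsup S_n\le C^\circ\qquad\text{for the Pair algorithm.}\tag{8}$$

### A.3 Reduction to the Local Problem

Let $\Lambda^{(n)}(\mu)$ be the infimum of $R_n+\mu S_n$ over all algorithms.

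**Proposition 1** For $\mu>0$,
$$\lim_n\Lambda^{(n)}(\mu)=\lim_{\varepsilon\downarrow0}\Lambda_\varepsilon(\mu)=\sup_\varepsilon\Lambda_\varepsilon(\mu).$$
Moreover, every sequence of algorithms has $\liminf S_n\ge C^*$.

*Proof. Lower bound.* Fix $\varepsilon$, a number $\bar m>0$ and compact sets $E_e\subset T_e$. Put $\Sigma_n=(nM(\varepsilon\mathbf 1/k))^{-1}$, and draw an auxiliary vector $\beta_0\sim N(\beta,\Sigma_n)$. The joint density of $(\beta_0,\beta)$ is $f(\beta)$ times the $N(\beta_0,\Sigma_n)$ density at $\beta$. Write $\mathbb E^{\beta_0}$ for expectation when $\beta$ has this normal law.

Losses are nonnegative, so we may keep only the points
$$\beta_0=\xi+\frac{m\,c_e}{\|c_e\|^2\sqrt n},\qquad\xi\in E_e,\quad|m|\le\bar m .$$
For large $n$, these sets are disjoint for different edges.

On the event $\|\beta-\beta_0\|\le n^{-1/4}$, the following hold uniformly: $f(\beta)\ge(1-o(1))f(\xi)$, $\Delta_l\ge(1-o(1))g_l(\xi)$ for all $l$, and $i,j$ are the two best designs. Let $z=\sqrt n\,c_e^\top\beta$. Read the selection of $j$ as the guess $z<0$, and any other selection as the guess $z>0$. On this event, the selection loss is at least that of the guess.

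The complementary event has probability tending to zero uniformly under $\mathbb E^{\beta_0}$, and $z$ has bounded second moments. The Cauchy–Schwarz inequality and (6) therefore give
$$R_n+\mu S_n\ge(1-o(1))\sum_e\int_{E_e}\int_{-\bar m}^{\bar m}\mathbb E^{\beta_0}\Big[\frac{g(\xi)^\top N}{n}+\mu|z|^r\mathbf 1\{\text{wrong}\}\Big]\,dm\,\nu_e(d\xi)-o(1).$$

Consider rules with $n$ stages, each adding $1/n$ to one coordinate. Let $J(m)$ be their least expected cost given $m(v_\varepsilon(0))=m$. By Lemma 1 and backward induction, the inner expectation is at least $J(m)$.

Backward induction also yields a measurable optimal rule, so $\int J\,dm\ge\Psi_{e,\varepsilon}$. Sampling only design $i$ shows that $J(m)\le\mu D(m,v_\varepsilon(0))$. Hence the integral over $m$ is at least
$$\Psi_{e,\varepsilon}(g(\xi),\mu)-\mu\int_{|m|>\bar m}D(m,v_\varepsilon(0))\,dm .$$
Letting $n\to\infty$, $\bar m\to\infty$ and $E_e\uparrow T_e$ gives $\liminf\Lambda^{(n)}(\mu)\ge\Lambda_\varepsilon(\mu)$.

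The same argument applies with $R_n$ omitted and $g$ replaced by $0$. Together with (5) and $\varepsilon\downarrow0$, it gives $\liminf S_n\ge C^*$.

*Upper bound: the lists.* If a rule has finite cost at a point of $T_e$, its cost is a finite affine function of $\xi\in\Pi_e$. Thus $\xi\mapsto\Psi_{e,\varepsilon}(g(\xi),\mu)$ is concave and finite on the relatively open convex set $T_e$, and so it is continuous there.

At each point of a countable dense subset of $T_e$, take a sequence of rules whose costs approach the infimum. This gives a countable family whose pointwise infimum is $\Psi_{e,\varepsilon}$ throughout $T_e$, since both functions are continuous. Use its first $P$ members as the list, deleting rules whose cost functions repeat. For almost every $\xi$, the cheapest listed rule is then unique and locally constant. For pairs that are not edges, list only the rule that takes no samples.

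*Upper bound: running a rule.* To realize a fractional sample size $w>0$, take $\lceil w\rceil$ replications. Add independent noise to their mean so that its variance becomes $\lambda_l^2/w$. This uses boundedly many extra replications. The total budget is at most $(1-\varepsilon)n+o(n)$.

Use (6) with $n'$ in place of $n$, and run one fixed rule after the pilot. Let $\hat\beta$ be the pilot estimate. The law of $\zeta=\sqrt{n'}(\beta-\hat\beta)$ is $N(0,M(\varepsilon\mathbf 1/k)^{-1})$ for every $\beta$. The rule's initial observation is $m=z-c_e^\top\zeta$, and the whole run is a function of $m$, $\zeta$ and the later noise. Its law therefore depends on $\beta$ only through $z$, and does not depend on $n$.

When we integrate over $z$, we may substitute $m$ for $z$. This gives the model of Lemma 1 with a Lebesgue-distributed initial mean, and in that model the least squares estimate is the posterior mean. The parts of the path $m(\cdot)$ between and above the observed levels are Brownian bridges and a Brownian continuation, which the algorithm can simulate. So the cost of the run, integrated over $z$, equals the cost in Definition 2.

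*Upper bound: the total cost.* By Appendix A.2, the screening contributes $o(1)$ to $R_n+\mu S_n$. Later replications of $i$ and $j$ contribute $O(n\tau^2)=o(\sqrt n)$ to $\mathrm{CR}_n$. Normalizing by $n$ instead of $n'$ multiplies the remaining cost by at most $(1-4\varepsilon)^{-1}$.

Scaled by $\sqrt{n'}$, the gate statistic is normal with mean $z$ and variance at most $s^2=(\lambda_i^2+\lambda_j^2)/\varepsilon$. Its wrong decisions have integrated loss at most
$$\int|z|^r\,\Phi\big(-(\varepsilon^{-3/4}+|z|)/s\big)\,dz\le\omega(s^2)\exp\big(-\varepsilon^{-3/2}/(2s^2)\big),$$
which tends to zero with $\varepsilon$. The probability of reaching the pilot integrates over $z$ to $2\varepsilon^{-3/4}$. The pilot therefore costs at most $2\varepsilon^{1/4}\max_lg_l(\xi)$ in the limit.

The probabilities of reaching the pilot and of a wrong gate decision have Gaussian tails in $z$, uniformly in $n$. Together with (7), this gives an integrable bound for the remaining cost, so the reverse Fatou lemma applies.

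For almost every $\xi\in T_e$ and every $z$, we have $\Delta_l\to g_l(\xi)$. The pilot also chooses the cheapest listed rule at $\xi$ with probability tending to one. Letting $n\to\infty$ and then $P\to\infty$, we obtain
$$\limsup_n\Lambda^{(n)}(\mu)\le(1-4\varepsilon)^{-1}\big(\Lambda_\varepsilon(\mu)+\delta(\varepsilon)\big),$$
where $\delta(\varepsilon)\to0$ as $\varepsilon\downarrow0$. Combining this with the lower bound proves the proposition. ∎

### A.4 Large Weight on Selection

**Proposition 2** As $\mu\to\infty$, $\Lambda(\mu)=\mu C^*+(K+o(1))\sqrt{\log\mu}$. The constant $K$ is finite, and it is positive exactly when the designs are not compatible.

*Proof.* Fix $e$ and $\xi\in T_e$. Write $G(y)=G_e(\xi,y)$, $\bar g=\max_lg_l(\xi)$ and $L=\log\mu$.

Scaling down an optimal allocation shows that $G(y)\le\bar gv^*/(v^*+y)$, so $K<\infty$. If $\rho^*=\rho^\circ$, then $G\equiv0$. If $\rho^*<\rho^\circ$, no optimal allocation is supported on $e$, so $G(0)>0$. By compactness and continuity of $I$, the function $G$ is then positive near zero. This proves the statements about $K$.

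*Lower bound.* Fix $\eta\in(0,1/2)$ and $V>v^*+1$. Take $\mu$ large, and set
$$\varepsilon=\mu^{-2}\le\eta,\qquad a=v^*/(1+\varepsilon),\qquad a'=v^*+\eta .$$
Given a rule, append a stage that spends any unused mass on design $i$. This does not increase the cost. Interpolate each stage linearly to obtain a continuous nondecreasing path of allocations.

Call $\alpha$ *viable* if some $\alpha'\ge\alpha$ with $|\alpha'|=1$ has $v_\varepsilon(\alpha')<a'$. The viable set contains $0$, is relatively open, and contains every allocation below one of its members.

Let $\mathcal X$ be the event that the path leaves this set. Let $\hat\alpha$ be the first nonviable point on $\mathcal X$, and the final allocation otherwise. Put $\hat v=v_\varepsilon(\hat\alpha)$. Each stage is chosen before it is run, so $\hat v$ is a stopping level and $\mathcal X$ is known at that level. On $\mathcal X$ we have $v_f\ge a'$, and off $\mathcal X$ we have $\hat v<a'$.

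Let $Z(v)=(H_{a'}-H_a)(m(v),v)$ and $\bar v=\min\{\hat v,V\}$. By (3),
$$D(m(v_f),v_f)\ge H_a(m(v_f),v_f)+Z(v_f)\mathbf 1_{\mathcal X}.$$
On $\mathcal X$, both $v_f$ and $\bar v$ lie in $[a',\hat v]$, where $Z$ is a martingale. Optional stopping and (4) give
$$\text{cost}-\mu\omega(a)\ge\int\mathbb E_z\big[g^\top\hat\alpha+\mu Z(\bar v)\mathbf 1_{\mathcal X}\big]\,dz.\tag{9}$$

For $v\in[a',V]$, restrict the integral defining $Z$ to $t\in[v^*,v^*+\eta^2]$. There $v-t\ge(1-\eta)(v-v^*)$, so
$$Z(v)\ge c_0\exp\Big(-\frac{m(v)^2}{2(1-\eta)(v-v^*)}\Big),$$
where $c_0>0$ does not depend on $\mu$.

Take $z=u\sqrt{2L}$ with $u\ne0$. Put $y_\eta=u^2(1+\eta)^2/(1-\eta)^2$ and suppose that $y_\eta<V-v^*$. With $\mathbb P_z$-probability tending to one, $|m(v)|\le(1+\eta)|z|$ for all $v\le V$. This event does not depend on the rule, and on it there are two cases.

- If $\mathcal X$ occurs and $\bar v-v^*\ge y_\eta$, then $\mu Z(\bar v)\ge c_0\mu^\eta$. This exceeds $\bar g$ for large $\mu$.
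- Otherwise $\hat v\le v^*+\eta+y_\eta$, and $\hat\alpha$ lies in the closure of the viable set.

In both cases, the quantity inside the expectation in (9) is at least
$$G^\eta(u)=\min\big\{g^\top\alpha:\ 0\le\alpha\le\alpha',\ |\alpha'|=1,\ v_\eta(\alpha')\le v^*+\eta,\ v_\eta(\alpha)\le v^*+\eta+y_\eta\big\},$$
where $v_\eta(\alpha)=v(\alpha+\eta\mathbf 1/k)$. As $\eta\downarrow0$, these compact feasible sets decrease to the feasible set of (2) with $y=u^2$. Hence $G^\eta(u)\uparrow G(u^2)$.

Apply Fatou's lemma in $u$, and then let $V\to\infty$ and $\eta\downarrow0$. This gives
$$\liminf_{\mu\to\infty}\frac{\Psi_{e,\varepsilon}(g,\mu)-\mu\omega(a)}{\sqrt{2L}}\ge2\int_0^\infty G(u^2)\,du .$$
The numerator is nonnegative by (5), so Fatou's lemma also applies in $\xi$. Since $\mu(\omega(v^*)-\omega(a))\to0$ and $\Lambda\ge\Lambda_\varepsilon$, the lower bound follows.

*Upper bound.* Let $\varepsilon$ be arbitrary and $L\ge1$. Fix $\eta\in(0,1/2)$ and $\alpha^0\in\mathcal O_e$. Put $V_p=2^pv^*/\eta$, and choose $P\ge1$ with $V_P\ge v_\varepsilon(0)$. Consider the following rule.

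1. For $p=P,P-1,\dots,0$, stop if $m(V_p)^2>2V_p(L+2p)$. Otherwise, if $p\ge1$, raise the allocation to $2^{1-p}\eta\alpha^0$, which reveals $m(V_{p-1})$.
2. If the rule has not stopped, put $u=m(V_0)/\sqrt{2L}$, $y=(1-\eta)u^2$ and $v_1=v^*+y$. Then $u^2\le V_0$ and $v_1\le V_0$. Choose a minimizer $(\alpha,\alpha^*)$ of (2) measurably in $y$, and raise the allocation to $\eta\alpha^0+(1-\eta)\alpha$. By concavity, its information is at least $I(\alpha)\ge1/v_1$, so $m(v_1)$ is revealed.
3. Stop if $m(v_1)^2\ge2(1+\eta)Ly$. Otherwise raise the allocation to $\eta\alpha^0+(1-\eta)\alpha^*$, which belongs to $\mathcal O_e$.

Let $\sigma$ be $V_p$, $v_1$ or $v^*$, according to where the rule ends. Then $v_f\le\sigma$. By the supermartingale property and (4), the selection loss is at most
$$\omega(v^*)+\mathbb Q\big[(D-H_{v^*})(m(\sigma),\sigma)\big].$$

By (3), a stop at $V_p$ contributes at most $\omega(V_p)e^{-L-2p}$ to the last term. These contributions sum to at most $C/(\eta\mu)$. At a stop in step 3,
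$$D-H_{v^*}\le C\sqrt y\,e^{-m(v_1)^2/(2y)}\le C\sqrt{V_0}\,\mu^{-1-\eta}.$$
Step 2 is reached on a set of measure at most $2\sqrt{2V_0L}$. So $\mu$ times the selection loss is at most $\mu\omega(v^*)+C/\eta+o(1)$.

The sampling cost of step 1 is at most
$$\sum_{p\ge1}\bar g\,2^{1-p}\eta\cdot2\sqrt{2V_p(L+2p)}\le C\bar g\sqrt{\eta L}.$$
Given $u\ne0$, the variable $m(v_1)$ is normal with mean $u\sqrt{2L}$ and variance at most $V_0$. The threshold in step 3 equals $2(1-\eta^2)Lu^2$. The probability $\pi_L(u)$ of continuing therefore tends to zero. Steps 2 and 3 cost at most
$$\sqrt{2L}\int_{u^2\le V_0}\big[G((1-\eta)u^2)+\bar g\,\pi_L(u)\big]\,du .$$

Altogether, uniformly in $\varepsilon$ and $\xi$,
$$\Psi_{e,\varepsilon}\le\mu\omega(v^*)+\frac{2\sqrt{2L}}{\sqrt{1-\eta}}\int_0^\infty G(u^2)\,du+\bar g\sqrt L\,\big(C\sqrt\eta+o(1)\big)+\frac C\eta+o(1).$$
Integrate against $\nu_e$ and sum over $e$. Letting $\varepsilon\downarrow0$, $\mu\to\infty$ and $\eta\downarrow0$ in turn completes the proof. ∎

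### A.5 Small Weight on Selection

For $\xi\in T_e$, let $\gamma_e(\xi)$ be the minimum of $\max_{l\in A}g_l(\xi)$ over the helpful sets $A$ for $e$. Put $\gamma_e=\infty$ if there are none. Note that $\gamma_e(\xi)>0$. Define $\Gamma(\mu)=\mu C^\circ-\Lambda(\mu)$.

**Proposition 3** Uniformly in $\mu>0$,
$$\Gamma(\mu)\asymp\mu\sum_e\int_{T_e}\min\{1,\mu^2/\gamma_e(\xi)^2\}\,\nu_e(d\xi).$$

*Proof.* Fix $e$ and $\xi$, and write $\gamma=\gamma_e(\xi)$. If $\gamma=\infty$, then $v^*=v^\circ$. In that case (5) and the rule that samples only the pair show that $\Psi_{e,\varepsilon}\to\mu\omega(v^\circ)$. So assume $\gamma<\infty$. There are finitely many sets of designs, so the constants below do not depend on $\xi$.

*Upper bound on the gain.* The set $A=\{l:g_l<\gamma\}$ contains $e$ and is not helpful. By (1), there is an $h$, depending only on $e$ and $A$, such that $c_e^\top h=1$ and $(x_l^\top h)^2/\lambda_l^2\le1/v^\circ$ for $l\in A$. Using this $h$ in the definition of $I$ gives, for $|\alpha|\le1$,
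$$1/v_\varepsilon(\alpha)\le1/v^\circ+C\varepsilon+Cg^\top\alpha/\gamma .$$

Let $a=(1/v^\circ+C\varepsilon)^{-1}$, with $\varepsilon$ so small that $a\ge v^\circ/2$. For any rule, put $\sigma=\min\{v_f,a\}$ and $y=a-\sigma$. The last display gives $y\le C'g^\top\alpha/\gamma$. With $\zeta=\gamma/(C'\mu)$, the supermartingale property shows that
$$\text{cost}\ge\mu\,\mathbb Q[D(m(\sigma),\sigma)+\zeta y].$$

Condition on the path down to level $a$, with $m(a)=m$. Below this level the path is $m+W$ for a Brownian motion $W$, and $y$ is a bounded stopping time for $W$. Formula (3) says that $D(m,v)$ is the expected local time at zero of the remaining path, weighted by $\chi$. Since $\sigma\ge v^*/2$, the strong Markov property and Tanaka's formula give
$$D(m,a)-\mathbb E\,D(m(\sigma),\sigma)\le\bar\chi\,\mathbb E\big[|m+W_y|-|m|\big],\qquad\bar\chi=\chi(v^*/2).$$

Put $x_0=\bar\chi/(2\zeta)$ and $U(x)=\bar\chi|x|+\zeta(x_0-|x|)_+^2$. This function is continuously differentiable, with $U''\le2\zeta$ almost everywhere. Thus
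$$\bar\chi\,\mathbb E|m+W_y|\le\mathbb E\,U(m+W_y)\le U(m)+\zeta\,\mathbb Ey .$$
It follows that $\mathbb E[D(m(\sigma),\sigma)+\zeta y]\ge D(m,a)-\zeta(x_0-|m|)_+^2$. Integrating over $m$ yields
$$\Psi_{e,\varepsilon}\ge\mu\omega(a)-\frac{\mu\bar\chi^3}{12\zeta^2}\ge\mu\omega(a)-\frac{C\mu^3}{\gamma^2}.$$
By (5), we also have $\Psi_{e,\varepsilon}\ge\mu\omega(a)-C\mu$. Since $a\to v^\circ$ as $\varepsilon\downarrow0$, the upper bound on $\Gamma$ follows.

*Lower bound on the gain.* Let $\alpha^\circ$ be the optimal allocation on $e$. Choose $\alpha^+$ of mass one, supported on $\{l:g_l\le\gamma\}$, with $I(\alpha^+)\ge1/v^\circ+c_1$ for a constant $c_1>0$.

For $w\in(0,1/2]$, first allocate $(1-w)\alpha^\circ$. This is free and reveals $m(v_1)$ for $v_1=v^\circ/(1-w)$. Then add $w\alpha^+$ if $|m(v_1)|\le\sqrt w$, and add $w\alpha^\circ$ otherwise. In the first case, concavity bounds the final variance by $a'=(1/v^\circ+c_1w)^{-1}$.

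We have $v^\circ-a'\asymp w$ and $v_1-a'\asymp w$. By (3), the selection loss falls below $\omega(v^\circ)$ by at least
$$\int_{a'}^{v^\circ}\chi(t)\int_{|m|\le\sqrt w}\varphi_{v_1-t}(m)\,dm\,dt\ge c_2w .$$
The sampling cost is at most $2\gamma w^{3/2}$. Taking $w=\min\{1/2,(c_2\mu/(4\gamma))^2\}$ leaves a net gain of at least $c_2\mu w/2$, as required. ∎

### A.6 Proofs of the Theorems

**Theorem 1(a)–(c).** Proposition 1 gives the lower bound in (a). For the upper bound, note that $\inf S_n\le\Lambda^{(n)}(\mu)/\mu$, and that $\Lambda(\mu)/\mu\to C^*$ as $\mu\to\infty$ by Proposition 2.

If $R_n\to0$, then $\liminf S_n\ge\Lambda(\mu)/\mu$ for every $\mu>0$. By Proposition 3 and dominated convergence, $\Lambda(\mu)/\mu\to C^\circ$ as $\mu\downarrow0$. This proves (b). Part (c) follows from (b) and (8).

**Theorem 2.** The first statement is Proposition 1. Now fix $s>C^*$. Take algorithms that nearly minimize $R_n+\mu S_n$ for one sufficiently large $\mu$. For large $n$, they have bounded $R_n$ and $S_n\le(s+C^*)/2$.

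Randomization makes the set of attainable pairs $(R_n,S_n)$ convex. Lagrange duality therefore gives
$$F_n(s)=\max_{\mu\ge0}\{\Lambda^{(n)}(\mu)-\mu s\},$$
with a maximizer that is bounded uniformly in $n$.

The functions $\Lambda^{(n)}$ are nondecreasing. They converge pointwise on $[0,\infty)$ to the concave function $\Lambda$, where $\Lambda(0)=0$ by (8). Since $0\le\Lambda(\mu)\le\mu C^\circ$, the limit is continuous, and the convergence is uniform on compact sets. Hence $F_n(s)\to F(s)<\infty$.

Convexity and monotonicity follow from the formula for $F$. Finally, $\Lambda(\mu)\le\mu C^\circ$, and $\Lambda(\mu)/\mu\to C^\circ$ as $\mu\downarrow0$. So $F(s)>0$ exactly when $s<C^\circ$.

**Theorem 3 and Theorem 1(d).** We have
$$F(C^*+\eta)=\sup_\mu\{\Lambda(\mu)-\mu C^*-\mu\eta\}.$$
By Proposition 2, the choice $\mu=1/\eta$ gives $(K+o(1))\sqrt{\log(1/\eta)}$. No $\mu\le\eta^{-1}\log(1/\eta)$ gives more, to first order. For larger $\mu$ and small $\eta$, the expression is at most $(K+1)\sqrt{\log\mu}-\mu\eta<0$. This proves Theorem 3.

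If $S_n\to C^*$, then $\liminf R_n\ge F(C^*+\eta)$ for every $\eta>0$. Letting $\eta\downarrow0$ proves Theorem 1(d).

**Theorem 4.** Let $A$ be helpful for $e$, and let $q_A$ be the dimension of the smallest face containing $A$. The normal cone of that face is
$$\mathcal N=\{\xi\in\Pi_e:\ g_l(\xi)\ge0\text{ for all }l,\ \ g_l(\xi)\le0\text{ for }l\in A\}.$$
It has dimension $d-q_A$, and hence codimension $q_A-1$ in $\Pi_e$. Let $E_t=\{\xi\in T_e:\max_{l\in A}g_l(\xi)\le t\}$.

Hoffman's (1952) bound states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. So $E_t$ lies within distance $Ct$ of $\mathcal N$, and Assumption 2 gives $\nu_e(E_t)\le Ct^{q_A-1}$.

Conversely, let $O$ be a fixed ball of $\Pi_e$ contained in $T_e$. For a small constant $c_3>0$, the set $E_t$ contains $\{\xi\in\mathcal N:\|\xi\|\le1\}+c_3tO$. For $t\le1$, this set is bounded and has volume at least a constant times $t^{q_A-1}$. Since $f$ is positive and continuous, $\nu_e(E_t)\asymp t^{q_A-1}$.

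Taking the union over helpful sets and summing over edges gives
$$\Theta(t):=\sum_e\nu_e\{\gamma_e\le t\}\asymp t^{q-1}\qquad(0<t\le1),$$
and $\Theta$ is bounded. By Proposition 3, for $0<\mu\le1$,
$$\Gamma(\mu)\asymp\mu^3\int_\mu^\infty\Theta(t)\,t^{-3}\,dt\asymp\begin{cases}\mu^2,&q=2,\\ \mu^3(1+\log(1/\mu)),&q=3,\\ \mu^3,&q\ge4.\end{cases}$$

Finally, $F(C^\circ-\eta)=\sup_\mu\{\mu\eta-\Gamma(\mu)\}$. The function $\Gamma$ is convex with $\Gamma(0)=0$, so for $\eta<\Gamma(1)$ only $\mu\le1$ matters. Maximizing gives $\mu$ of order $\eta$, $\sqrt{\eta/\log(1/\eta)}$ and $\sqrt\eta$ in the three cases. In each case the supremum has order $\mu\eta$, which proves the theorem. ∎

## REFERENCES

Adusumilli, K. 2021. "Risk and Optimal Policies in Bandit Experiments". arXiv:2112.06363.

Brantley, M. W., L. H. Lee, C.-H. Chen, and A. Chen. 2013. "Efficient Simulation Budget Allocation with Regression". *IIE Transactions* 45(3):291–308.

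Bubeck, S., R. Munos, and G. Stoltz. 2011. "Pure Exploration in Finitely-Armed and Continuous-Armed Bandits". *Theoretical Computer Science* 412(19):1832–1852.

Chen, C.-H., J. Lin, E. Yücesan, and S. E. Chick. 2000. "Simulation Budget Allocation for Further Enhancing the Efficiency of Ordinal Optimization". *Discrete Event Dynamic Systems* 10:251–270.

Chernoff, H. 1961. "Sequential Tests for the Mean of a Normal Distribution". In *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, Volume 1, 79–91.

Degenne, R., T. Nedelec, C. Calauzènes, and V. Perchet. 2019. "Bridging the Gap between Regret Minimization and Best Arm Identification, with Application to A/B Tests". In *Proceedings of AISTATS 2019*.

Elfving, G. 1952. "Optimum Allocation in Linear Regression Theory". *Annals of Mathematical Statistics* 23(2):255–262.

Even-Dar, E., S. Mannor, and Y. Mansour. 2006. "Action Elimination and Stopping Conditions for the Multi-Armed Bandit and Reinforcement Learning Problems". *Journal of Machine Learning Research* 7:1079–1105.

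Gao, S., W. Chen, and L. Shi. 2017. "A New Budget Allocation Framework for the Expected Opportunity Cost". *Operations Research* 65(3):787–803.

Glynn, P., and S. Juneja. 2004. "A Large Deviations Perspective on Ordinal Optimization". In *Proceedings of the 2004 Winter Simulation Conference*, 577–586.

Goldberger, M. 2026. "Fundamental Limitations of Fixed-Budget Best-Arm Identification". arXiv:2607.11635.

Hirano, K., and J. R. Porter. 2023. "Asymptotic Representations for Sequential Decisions, Adaptive Experiments, and Batched Bandits". arXiv:2302.03117.

Hoffman, A. J. 1952. "On Approximate Solutions of Systems of Linear Inequalities". *Journal of Research of the National Bureau of Standards* 49(4):263–265.

Kato, M. 2025. "Minimax and Bayes Optimal Best-Arm Identification". arXiv:2506.24007.

Komiyama, J., K. Ariu, M. Kato, and C. Qin. 2021. "Rate-Optimal Bayesian Simple Regret in Best Arm Identification". arXiv:2111.09885.

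Lai, T. L. 1987. "Adaptive Treatment Allocation and the Multi-Armed Bandit Problem". *Annals of Statistics* 15(3):1091–1114.

Lan, K. K. G., R. Simon, and M. Halperin. 1982. "Stochastically Curtailed Tests in Long-Term Clinical Trials". *Sequential Analysis* 1(3):207–219.

Lattimore, T., and C. Szepesvári. 2017. "The End of Optimism? An Asymptotic Analysis of Finite-Armed Linear Bandits". In *Proceedings of AISTATS 2017*.

Li, Y., and S. Gao. 2021. "On the Convergence of Optimal Computing Budget Allocation Algorithms". In *Proceedings of the 2021 Winter Simulation Conference*.

Li, Y., and S. Gao. 2023. "Convergence Rate Analysis for Optimal Computing Budget Allocation Algorithms". *Automatica* 153. arXiv:2211.14722.

Li, Z., and Y. Wan. 2026. "Large Deviations in Ranking and Selection: Limits and Value of Targeting Rate-Optimal Sample Allocations". arXiv:2611.41669.

Qin, C., and D. Russo. 2024. "Optimizing Adaptive Experiments: A Unified Approach to Regret Minimization and Best-Arm Identification". arXiv:2402.10592.

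Soare, M., A. Lazaric, and R. Munos. 2014. "Best-Arm Identification in Linear Bandits". In *Advances in Neural Information Processing Systems 27*.

Wu, D., and E. Zhou. 2018. "Analyzing and Provably Improving Fixed Budget Ranking and Selection Algorithms". arXiv:1811.12183.

Zhong, Z., W. C. Cheung, and V. Y. F. Tan. 2023. "Achieving the Pareto Frontier of Regret Minimization and Best Arm Identification in Multi-Armed Bandits". *Transactions on Machine Learning Research*.
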